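# A Market for Lemons: The Download Cost of Deterring Two Rival PIR Servers from Learning a Uniform Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Henry, Psomas and Kate deter collusion in private information retrieval (PIR) by collecting evidence and imposing penalties. We ask what deterrence costs if the user has neither, and relies on the servers' ability to cheat each other. We consider one-round, perfectly correct and perfectly private two-server PIR with a uniform index among $N=2^n$ entries, and queries that cannot be certified to others. A server earns $V$ for guessing the index and loses $V/R$ if its rival does, where $R\ge1$. The servers may collude through any contract that breaks even in expectation, with deposits of any size.

If a server can still refuse the contract after seeing its query, downloading $O(R\log(2/\eta))$ entries holds the guessing advantage to $\eta$ in every equilibrium. If contracts are signed in advance, the optimal download is $\Theta(\min\{1/\eta,\sqrt N\})$, where the $\sqrt N$ upper bound needs long entries. For $R\ge4$ and $\eta\le R^{-2}$, the first bound is optimal up to a factor logarithmic in the download, until it reaches $\sqrt N$. The lower bounds cover all protocols in the model, including nonlinear ones with unlimited upload.

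## 1. Introduction

Two-server PIR [6] hides an index only while the servers keep their queries apart. Gong, Henry, Psomas and Kate [10] enforce this separation with money. Queries are signed and committed on a bulletin board, and a colluder can report its partner, who then loses a deposit.

Three side ideas in their paper suggest another approach. Their users send random *companion queries*. Their coalition analysis considers *rivalrous* secrets, which lose value when shared. Their appendix on *blind collusion* computes the probability that a server fools its partner with a fabricated query, which is about $2/N$ for XOR-based PIR with a uniform index. There, fabrication is a complication for the mechanism to withstand. But a user could encourage it, since rivals may be unable to trade queries that they cannot tell from fakes.

*Can the design of the queries alone deter rival servers from colluding, and how much download does this take?*

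**Envelope selling game.** A seller holds a stack of envelopes. The top one contains a secret, and the others contain convincing fakes. She can discard envelopes from the top without a trace. The secret is worth $V$ to a buyer, and revealing it costs her $\gamma<V$. The height of the stack is geometric with parameter $\varepsilon$.

Suppose the buyer offers $\gamma$ for stacks of height $m$. Sellers with taller stacks are $(1-\varepsilon)/\varepsilon$ times as common as those he wants, and they all collect the price for a fake. Each real secret therefore costs him $\gamma/\varepsilon$, which exceeds $V$ for small $\varepsilon$. This is Akerlof's market for lemons [1].

**From envelopes to PIR.** Servers have more options than this buyer. They can swap queries, test them inside a secure computation, and post large deposits. They can also agree on terms before either knows its query. We call such an agreement a *standing* contract. A contract that can be refused after the queries arrive is a *spot* contract. The cost of deterrence depends sharply on which kind is available.

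### 1.1 Contributions

We work in the model of the abstract, which is detailed in Section 2. The download $c$ is the length of each answer, measured in entries. The advantage is a server's probability of guessing the index, minus $1/N$.

| | Achievable advantage | Lower bound for every protocol with integer $c\le\sqrt N/7$ |
|---|---|---|
| Spot | $4e^{-(c-1)/(2R)}$ | $\frac1{16c}e^{-10c\log_2(64c)/R}$, if $R\ge4$ |
| Standing | $1/c$; and $0$ at $c=6\sqrt N$ for long entries | $\frac1{10c}$ |

First, we arrange companion queries into a **ladder that deters spot contracts** (Theorem 1). The advantage falls exponentially in the download. With ordinary companion queries it falls only as $1/c$.

Second, we prove **lower bounds on deterrence for all protocols** (Theorems 3 and 4). From any protocol with short answers, we construct a contract and an equilibrium in which the index leaks. The main tool is an entropy lemma that limits how many times in succession a query can be forged.

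Third, we locate a **threshold at $\sqrt N$ for standing contracts**. Below $\sqrt N/7$, no protocol improves on ordinary companion queries by more than a constant factor. At $6\sqrt N$, with entries of quasi-polynomial length, arbitrarily weak rivalry brings the advantage to exactly zero (Theorem 2).

**Scope.** Unlike [10], we need rivalry, and we do not allow private knowledge about the index. In exchange, we need no evidence, bulletin board or penalty, and we place no bound on the colluders' deposits.

## 2. Preliminaries and overview

### 2.1 Definitions

**Two-server PIR.** The database $D$ has $N=2^n$ entries of $b$ bits, indexed by $\mathbb F_2^n$. On index $A$, the user draws queries $(X,Y)$ from finite sets, independently of $D$. She sends $X$ to server 1 and $Y$ to server 2. Each answer is a fixed-length string determined by the query and $D$. The protocol has *download* $c$ if each answer has at most $cb$ bits.

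We require perfect correctness and perfect privacy. That is, the user always recovers $D_A$, and the distribution of each single query does not depend on $A$.

For example, the XOR-based protocol [6] sends a uniform subset of indices to one server, and the same subset with $A$ toggled to the other. Each server returns the XOR of the selected entries, so $c=1$.

### 2.2 Threat model

The index $A$ is uniform. Each server knows the protocol and its own query.

**Order of events.** A *contract* specifies finite message sets and a randomized map, with finitely many outcomes, from messages to private outputs and payments.

1. Each server sends a message to the contract.
2. Each server $i$ receives its output and privately makes a guess $g_i$.
3. Each server $i$ receives a payment $t_i\in\mathbb R$.

This covers finite interactive collusion protocols, because a message can be a complete plan of play and an output can be a transcript. The contract sees only the messages. In particular, queries are not signed, publicly committed or attested by hardware, and payments cannot refer to the true index.

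**Utilities.** For $0<\gamma\le V$, server $i$ maximizes the expectation of
$$U_i=V\cdot\mathbf 1[g_i=A]-\gamma\cdot\mathbf 1[g_{3-i}=A]+t_i .$$
Let $R=V/\gamma$. Without collusion each server expects $U_0=(V-\gamma)/N$. The *advantage* of server $i$ is $\alpha_i=\Pr[g_i=A]-1/N$.

**Solution concept.** We use Bayes–Nash equilibrium, so our positive results also hold for its refinements. The contract is run by a risk-neutral broker who must break even.

**Definition 1.** Consider a contract and an equilibrium of it with $\mathbb E[t_1+t_2]\le0$.

- It is a *standing equilibrium* if $\mathbb E[U_i]\ge U_0$ for both servers.
- It is a *spot equilibrium* if each server has a message $\bot$ ("decline") that guarantees it a payment of zero.

For a protocol, $\mathrm{Adv}_{\rm stand}$ and $\mathrm{Adv}_{\rm spot}$ are the suprema of $\max_i\alpha_i$ over the respective equilibria of all contracts.

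Always declining earns $U_0$, so $\mathrm{Adv}_{\rm spot}\le\mathrm{Adv}_{\rm stand}$. Also, $\alpha_i\ge0$ in every equilibrium, because a server can keep its message and guess uniformly.

### 2.3 Solution overview

**Hiding.** As a baseline, the user can run the XOR-based protocol on $A$ and on $c-1$ other distinct random indices, in random order. Even given both servers' queries, $A$ is uniform among $c$ candidates. Hence $\mathrm{Adv}_{\rm stand}\le1/c$ for $c\le N$.

**Forging.** To do better, we let each server turn its query into a valid query for an unrelated index, while knowing the difference between the two indices. A server that colludes with the fake can correct the result privately, and its rival learns nothing.

**Organization of contents.** Section 3 gives two such protocols, and Section 4 proves the lower bounds. Section 5 discusses parameters, and Section 6 reviews earlier work. The appendix contains the answer procedure for the second protocol.

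## 3. Collusion deterrence

### 3.1 Spot contracts

Fix an integer $c\ge1$ and put $\varepsilon=1/(2R)$. Define a distribution on levels $1,\dots,c$ by
$$p(m)=\varepsilon(1-\varepsilon)^{m-1}\quad(m<c),\qquad p(c)=(1-\varepsilon)^{c-1}.$$

> **Ladder protocol (for querying $D_A$)**
>
> 1. The user draws independent levels $m_1,m_2$ from $p$.
> 2. She draws masks $u_1,\dots,u_c,v_1,\dots,v_c\in\mathbb F_2^n$ uniformly, subject to $u_{m_1}+v_{m_2}=A$.
> 3. For each cell $(s,t)\in[c]^2$, she independently generates XOR-based queries $(x_{s,t},y_{s,t})$ for the index $u_s+v_t$.
> 4. Server 1 receives the rows $(u_s,x_{s,1},\dots,x_{s,c})$ for $s\le m_1$. Server 2 receives the columns $(v_t,y_{1,t},\dots,y_{c,t})$ for $t\le m_2$.
> 5. Server 1 answers its last row, and server 2 answers its last column. The user decodes cell $(m_1,m_2)$.

**Theorem 1.** *For every entry length and every $R\ge1$, the ladder protocol is a PIR protocol with download $c$ and*
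$$\mathrm{Adv}_{\rm spot}\le4\left(1-\frac1{2R}\right)^{c-1}.$$

*Proof.* Correctness and the download bound are immediate. Since $A$ is uniform, the masks are independent and uniform, and independent of the levels. By privacy of the XOR-based protocol, the array $(y_{s,t})$ is independent of the masks and levels. Thus $(m_1,Y)$ is independent of $A$, and symmetrically so is $(m_2,X)$. This proves privacy.

Suppose $m_1=m+1$. Let $X'$ be $X$ with its last row deleted, and let $A'=u_m+v_{m_2}$. We have three facts.

1. The triple $(A',X',Y)$ has the law of $(A,X,Y)$ given $m_1=m$.
2. The index $A$ is uniform and independent of $(X',Y)$. Indeed, $u_{m+1}$ enters that pair only through the queries $y_{m+1,t}$, whose law does not depend on it.
3. Server 1 knows $A+A'=u_m+u_{m+1}$.

Fix a spot equilibrium and define
$$r(m)=\mathbb E[U_1\mid m_1=m]-U_0,\qquad d(m)=\Pr[g_2=A\mid m_1=m]-1/N .$$
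At level 1, server 1 can decline and guess uniformly. Since $(m_1,Y)$ is independent of $A$, this earns $U_0$. Hence $r(1)\ge0$.

At level $m+1$, server 1 can run its equilibrium strategy on $X'$ and add $u_m+u_{m+1}$ to the resulting guess. By facts 1 and 3, its expected payment and success probability are those of level $m$. By fact 2, its rival succeeds with probability $1/N$. This deviation is not profitable, so
$$r(m+1)\ge r(m)+\gamma d(m).$$
For $m<c$ we have $\Pr[m_1>m]=(2R-1)p(m)$. Summing the inequalities gives
$$\mathbb E[U_1]-U_0\ \ge\ \gamma(2R-1)\sum_{m<c}p(m)d(m)\ \ge\ \gamma(2R-1)\bigl(\alpha_2-p(c)\bigr).$$
The symmetric bound holds for server 2.

Put $\alpha=\alpha_1+\alpha_2$. Since the broker breaks even, $\mathbb E[U_1+U_2]-2U_0\le\gamma(R-1)\alpha$. Therefore
$$(2R-1)\bigl(\alpha-2p(c)\bigr)\le(R-1)\alpha,$$
which gives $\alpha\le4p(c)$. Both advantages are nonnegative, so each is at most $4p(c)$. ∎

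**Why timing matters.** The proof shows that informative collusion owes the high levels more than it earns. A standing contract can recover this amount through an entry fee. A spot contract cannot, because the low levels would decline.

### 3.2 Standing contracts

To defeat entry fees, we let a server forge without changing the distribution of what it submits.

**Theorem 2.** *Let $d\ge1$ be an integer and let $b\ge(4d)^{2nd}$. There is a PIR protocol with $n$-bit queries and download $2e^{n/d}\sqrt N$ such that $\mathrm{Adv}_{\rm stand}=0$ for every $R\ge1$. For $d=n$, the download is at most $6\sqrt N$.*

*Proof.* The queries are a uniform $X\in\mathbb F_2^n$ and $Y=X+A$. Lemma 4 in the appendix supplies answers of the stated length.

Since $A$ is uniform, $X$ and $Y$ are independent. In any equilibrium, server 1 can run its strategy on a fresh uniform $X'$ and add $X+X'$ to its guess. The triple $(X'+Y,X',Y)$ has the law of $(A,X,Y)$, so its expected payment and success probability are unchanged. The pair $(X',Y)$ is independent of $A$, so its rival now succeeds with probability $1/N$. The deviation gains $\gamma\alpha_2$, and hence $\alpha_2=0$. Symmetrically, $\alpha_1=0$. ∎

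This deviation is the reversibility argument of Shoham and Tennenholtz [22]. The next section shows that no other way of reaching zero advantage has asymptotically shorter answers.

## 4. Limits of deterrence

Fix any PIR protocol with integer download $c\ge1$. We call server 1 the *seller* and server 2 the *buyer*. We first show that long chains of forgeries are impossible, and then that deterrence would produce such a chain.

### 4.1 Short answers limit repeated forging

Let $S(x,y)$ be the set of indices for which the query pair $(x,y)$ has positive probability. By correctness, the answers to $x$ and $y$ determine $D_a$ for every $a\in S(x,y)$.

One buyer query may retrieve many indices when paired with different seller queries. The next lemma shows that all but $2c$ of them lie in small sets that can be computed online from the seller queries alone.

**Lemma 1.** *To every sequence $x_0,\dots,x_M$ of seller queries one can assign sets of indices $G_0\subseteq\dots\subseteq G_M$ with the following properties. The set $G_j$ depends only on $x_0,\dots,x_j$, its size is at most $2c(j+1)$, and for every buyer query $y$,*
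$$\Bigl|\bigcup_{j=0}^M\bigl(S(x_j,y)\setminus G_j\bigr)\Bigr|\le2c .$$

*Proof.* Let $D$ be uniform, and measure entropy in units of $b$ bits. Let $Z_j$ be the tuple of answers to $x_0,\dots,x_j$, and write $D_G$ for the entries indexed by $G$. Start from $G_{-1}=\emptyset$. Choose $G_j$ among the supersets of $G_{j-1}$ to minimize
$$f_j(G)=H(Z_j\mid D_G)+|G|/2,$$
breaking ties by a fixed rule. One more answer adds at most $c$ to the entropy. By induction $f_j(G_j)\le c(j+1)$, which gives the size bound.

For $T$ disjoint from $G_j$, minimality gives $I(D_T;Z_j\mid D_{G_j})\le|T|/2$. The entries are independent, so
$$H(D_T\mid Z_j,D_{G_j})\ge|T|/2. \tag{1}$$

Fix $y$. Let $E$ be its answer, and let $W$ be the union in the statement. Partition $W$ into $T_0,\dots,T_M$ by placing $a$ in $T_j$ for the last $j$ with $a\notin G_j$. Then $T_j$ is disjoint from $G_j$, and $T_j\subseteq G_{j+1}$ for $j<M$. Each $a\in T_j$ lies in $S(x_i,y)$ for some $i\le j$, so $(Z_j,E)$ determines $D_{T_j}$.

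Put $\Phi_j=H(E\mid Z_j,D_{G_j})$ and $\Phi_{M+1}=0$. By (1),
$$\Phi_j-\Phi_{j+1}\ge I(E;D_{T_j}\mid Z_j,D_{G_j})=H(D_{T_j}\mid Z_j,D_{G_j})\ge|T_j|/2 .$$
Summing over $j$ gives $|W|\le2\Phi_0\le2c$. ∎

Let $\mu$ be the law of $X$, with support $\mathcal X$, and let $P(\cdot\mid x)$ be the law of $(A,Y)$ given $X=x$. For a distribution $\nu$ on $\mathcal X$, the *$\nu$-experiment* draws $X\sim\nu$ and then $(A,Y)\sim P(\cdot\mid X)$. Write $\hat\nu$ for the resulting law of $(X,Y)$. By privacy, $A$ is uniform and independent of $X$ in every such experiment.

**Definition 2.** A randomized map $F:\mathcal X\to\mathcal X$ is a *good forgery from $\nu$ to $\nu'$* if, in the $\nu$-experiment,

- the law of $(F(X),Y)$ is within total variation distance $1/(25c)$ of $\hat\nu'$, and
- no rule guesses $A$ from $(F(X),Y)$ with probability more than $1/(8c)$.

**Lemma 2.** *Let $c\le\sqrt N/7$ and $M=5c$. There are no distributions $\nu_0,\dots,\nu_M$ and maps $F_1,\dots,F_M$ such that each $F_j$ is a good forgery from $\nu_j$ to $\nu_{j-1}$.*

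*Proof.* Suppose they exist. Draw $(X_M,Y)\sim\hat\nu_M$ and set $X_{j-1}=F_j(X_j)$, using independent coins. Apply Lemma 1 to $X_0,\dots,X_M$, and put
$$W_j=\bigcup_{i\le j}\bigl(S(X_i,Y)\setminus G_i\bigr).$$
Call $j\in[M]$ *fresh* if $W_j\ne W_{j-1}$. At most $2c$ steps are fresh.

Whether $j$ is fresh depends only on $(X_j,Y)$ and the coins of $F_j,\dots,F_1$. Suppose first that $(A,X_j,Y)$ comes from the $\nu_j$-experiment, so that $A\in S(X_j,Y)$. The set $G_j$ is computed from $X_j$ and independent coins. Hence
$$\Pr[A\in G_j]\le 2c(M+1)/N\le12c^2/N\le1/4 .$$
The set $W_{j-1}$ has at most $2c$ elements, and it is computed from $(X_{j-1},Y)$ and independent coins. Guessing a uniform element of it succeeds with probability at most $1/(8c)$, so $\Pr[A\in W_{j-1}]\le1/4$. If $A$ avoids both sets, then $j$ is fresh. This has probability at least $1/2$.

The actual law of $(X_j,Y)$ is within $(M-j)/(25c)$ of $\hat\nu_j$. The expected number of fresh steps is therefore at least
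$$\frac M2-\frac{M(M-1)}{50c}>2c,$$
a contradiction. ∎

### 4.2 A standing contract against every protocol

**Theorem 3.** *For $R\ge1$, every PIR protocol with integer download $1\le c\le\sqrt N/7$ has $\mathrm{Adv}_{\rm stand}\ge1/(10c)$. Payments of absolute value at most $26c\gamma$ suffice.*

*Proof.* Consider an auxiliary zero-sum game. The minimizer chooses a randomized map $F:\mathcal X\to\mathcal X$. The maximizer chooses a randomized guessing rule $g$ and a score $\tau(x,y)\in[0,25c]$. The payoff is
$$K(F;g,\tau)=\Pr[g(F(X),Y)=A]+\mathbb E\,\tau(X,Y)-\mathbb E\,\tau(F(X),Y).$$
It is affine in each player's choice, and the strategy sets are compact and convex. Hence there is a saddle point $(F^*;g^*,\tau^*)$.

Let $s(F)$ be the best probability of guessing $A$ from $(F(X),Y)$. Let $\delta(F)$ be the total variation distance of that pair from $\hat\mu$. Then
$$\max_{g,\tau}K(F;g,\tau)=s(F)+25c\,\delta(F).$$
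For the identity map this is at most 1, so $\delta(F^*)\le1/(25c)$. By Lemma 2, $F^*$ is not a good forgery from $\mu$ to $\mu$. Therefore
$$\alpha:=s(F^*)-\frac1N>\frac1{8c}-\frac1{49c^2}\ge\frac1{10c}.$$

The contract takes reported queries $x'$ and $y'$. It shows $x'$ to the buyer and nothing to the seller, and it pays
$$t_1=\gamma\bigl(\tau^*(x',y')-\mathbb E\,\tau^*(F^*(X),Y)+\alpha\bigr),\qquad t_2=-\gamma\alpha .$$
Let the seller report $F^*(X)$ and guess uniformly. Let the buyer report $Y$ and guess by $g^*$.

Any guess by the seller succeeds with probability $1/N$. Its expected utility under a reporting map $F$ is thus a constant minus $\gamma K(F;g^*,\tau^*)$, and $F^*$ is a best response. The buyer's report does not affect its own utility, and $g^*$ is an optimal guess against $F^*$. So these strategies form an equilibrium.

The expected payments sum to zero. The seller expects $U_0$, and the buyer expects $U_0+(V-\gamma)\alpha$ with advantage $\alpha$. Finally, $|t_i|\le(25c+1)\gamma$. ∎

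### 4.3 A spot contract against every protocol

**Theorem 4.** *For $R\ge4$, every PIR protocol with integer download $1\le c\le\sqrt N/7$ has*
$$\mathrm{Adv}_{\rm spot}\ge\frac1{16c}\exp\left(-\frac{10c\log_2(64c)}R\right).$$

Entry fees are now unavailable, and either server's willingness to trade may depend on its query. We therefore vary the volume of trade and the buyer's price together.

Let $\rho$ be a nonnegative measure on $\mathcal X$ with $\rho\le\mu$, and let $|\rho|$ be its mass. A randomized map $F:\mathcal X\to\mathcal X\cup\{\bot\}$ *imitates* $\rho$ if, in the real protocol,
$$\Pr[F(X)=x,\ Y=y]=\rho(x)P(y\mid x)\qquad\text{for all }x\in\mathcal X\text{ and all }y. \tag{2}$$
Such a map always exists: report $x$ truthfully with probability $\rho(x)/\mu(x)$, and otherwise decline.

**Lemma 3.** *Let $R\ge4$ and $\eta=\mathrm{Adv}_{\rm spot}$. For every nonzero $\rho\le\mu$ and every integer $k\ge0$, put $\rho_k=(1+2/R)^{-k}\rho$. Some map $F$ imitates $\rho_k$ and satisfies, for every rule $g$,*
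$$\Pr[g(F(X),Y)=A\mid F(X)\ne\bot]\le\frac1N+2^{-k}+\frac\eta{|\rho_k|}.$$

*Proof.* **The contracts.** Fix a price $\phi\ge0$ and a real score $\tau(x,y)$, with $\tau(\bot,\cdot)=0$. The seller reports a query $x'$ or declines. The buyer either declines, or reports a query $y'$ and chooses whether to subscribe. A subscriber sees the seller's message, and there are no other outputs.

A *sale* occurs if the buyer subscribes and the seller does not decline. If either server declines, both payments are zero. Otherwise,
$$t_1=\gamma\tau(x',y')+\gamma\phi\,\mathbf 1[\text{sale}],\qquad t_2=-V\phi\,\mathbf 1[\text{sale}].$$

The seller guesses uniformly, which is optimal by privacy. The buyer's report does not affect its own utility, and declining earns it the same as not subscribing. So let it report $Y$, and let $\beta$ denote its mixed policy for subscribing and guessing. For a seller strategy $F$, put
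$$J_\phi(F,\beta)=\Pr[g_2=A]-1/N-\phi\Pr[\text{sale}].$$
The expected utilities are
$$\mathbb E[U_1]=U_0+\gamma\bigl(\mathbb E\,\tau(F(X),Y)-J_\phi(F,\beta)\bigr),\qquad \mathbb E[U_2]=U_0+VJ_\phi(F,\beta). \tag{3}$$

**The equilibria.** Define
$$C_k=\min_{F\text{ imitates }\rho_k}\ \max_\beta\ J_{2^{-k}}(F,\beta).$$
This is a feasible, bounded linear program. Write $\phi=2^{-k}$ and let $F^*$ be optimal. Duality gives a mixed policy $\beta^*$, and multipliers $\tau$ for the equations (2), such that
$$J_\phi(F^*,\beta)\ \le\ C_k\ \le\ J_\phi(F,\beta^*)-\mathbb E\,\tau(F(X),Y)+\bar\tau \tag{4}$$
for all $\beta$ and all $F$, imitating or not. Here $\bar\tau=\sum_{x,y}\rho_k(x)P(y\mid x)\tau(x,y)$.

Since $\mathbb E\,\tau(F^*(X),Y)=\bar\tau$, both inequalities are tight at $(F^*,\beta^*)$. By (3), this pair is an equilibrium of the contract with price $\phi$ and score $\tau$. The buyer's advantage in it is at least $C_k$.

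**The budget.** We claim that the broker breaks even if $k\ge1$ and $C_{k-1}\le C_k$. Let $\pi$ be the probability of a sale under $(F^*,\beta^*)$, and put $\theta=2/R$.

Let $F'$ be optimal for $C_{k-1}$. It imitates $(1+\theta)\rho_k$, so its expected score is $(1+\theta)\bar\tau$. Subscription depends only on $Y$ and the buyer's coins, so the probability of a sale under $(F',\beta^*)$ is $(1+\theta)\pi$. Substituting $F'$ into (4) gives
$$C_k\le J_{2\phi}(F',\beta^*)+(1+\theta)\phi\pi-\theta\bar\tau\le C_{k-1}+(1+\theta)\phi\pi-\theta\bar\tau .$$
Hence $\bar\tau\le(1+R/2)\phi\pi$, and
$$\mathbb E[t_1+t_2]=\gamma\bigl(\bar\tau+(1-R)\phi\pi\bigr)\le\gamma(2-R/2)\phi\pi\le0 .$$

**Conclusion.** When there is no sale, the buyer's guess agrees with a fixed function of $Y$ and its coins. That function equals $A$ with probability $1/N$. Thus $\Pr[g_2=A]\le1/N+\Pr[\text{sale}]$, and $C_0\le0\le\eta$.

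If some $C_k$ exceeded $\eta$, the first such $k$ would satisfy $C_{k-1}\le C_k$. We would then have a spot equilibrium with advantage above $\eta$. So $C_k\le\eta$ for all $k$.

Finally, let the buyer always subscribe, guess by $g$ after a sale, and guess uniformly otherwise. Against $F^*$ this gives
$$|\rho_k|\bigl(\Pr[g(F^*(X),Y)=A\mid F^*(X)\ne\bot]-1/N-2^{-k}\bigr)\le C_k\le\eta. \qquad ∎$$

*Proof of Theorem 4.* Let $k=\lceil\log_2(32c)\rceil$, $\lambda=(1+2/R)^{-k}$ and $M=5c$. Suppose that $\eta=\mathrm{Adv}_{\rm spot}\le\lambda^M/(16c)$.

Start from $\sigma_0=\mu$. Given $\sigma_{j-1}\le\mu$, Lemma 3 provides a map $F_j$ that imitates $\lambda\sigma_{j-1}$. Define
$$\sigma_j(x)=\mu(x)\Pr[F_j(x)\ne\bot].$$
Then $\sigma_j\le\mu$ and $|\sigma_j|=\lambda^j$. Let $\nu_j=\sigma_j/\lambda^j$.

The event $F_j(X)\neq\bot$ depends only on $X$ and the coins of $F_j$. Conditioning on it therefore gives the $\nu_j$-experiment. By (2), the pair $(F_j(X),Y)$ then has law exactly $\hat\nu_{j-1}$. For $j\le M$, the probability of guessing $A$ from this pair is at most
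$$\frac1N+2^{-k}+\frac\eta{\lambda^j}\le\frac1{32c}+\frac1{32c}+\frac1{16c}=\frac1{8c}.$$
So $F_j$, conditioned on not declining, is a good forgery from $\nu_j$ to $\nu_{j-1}$. This contradicts Lemma 2.

Hence $\eta>\lambda^M/(16c)$. The theorem follows from $\lambda\ge e^{-2k/R}$ and $k\le\log_2(64c)$. ∎

## 5. Design flow and discussion

A designer decides which contracts are plausible, bounds $R$, and picks a target advantage $\eta$. Let $c_{\rm stand}(\eta)$ and $c_{\rm spot}(\eta)$ be the least integer downloads that achieve advantage at most $\eta$.

**Corollary 1.** *Let $b\ge(4n)^{2n^2}$. For $R\ge1$ and $0\le\eta\le1$,*
$$c_{\rm stand}(\eta)=\Theta\bigl(\min\{1/\eta,\sqrt N\}\bigr).$$
*For $R\ge4$, $0<\eta\le R^{-2}$ and $B=R\ln(1/\eta)$,*
$$\Omega\bigl(\min\{B/\log B,\sqrt N\}\bigr)\le c_{\rm spot}(\eta)\le O\bigl(\min\{B,\sqrt N\}\bigr).$$
*The constants are absolute. Only the $O(\sqrt N)$ upper bounds use the condition on $b$.*

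*Proof.* The upper bounds follow from hiding and Theorems 1 and 2. The standing lower bound is Theorem 3.

For the spot lower bound, we may assume $c\le\min\{B,\sqrt N/7\}$. Theorem 4 gives
$$10c\log_2(64c)\ge R\ln\frac1{16c\eta}.$$
If $\eta$ is below a suitable absolute constant, then $16c\eta\le16\sqrt\eta\ln(1/\eta)\le\eta^{1/4}$. It follows that $c\ge B/(40\log_2(64B))$. Otherwise $B$ is bounded, and $c\ge1$ suffices. ∎

**An example.** Take $N=2^{30}$, $R=2$ and $\eta=2^{-20}$. Hiding needs about a million entries per server. Against spot contracts, the ladder needs 55. Against standing contracts, every protocol needs more than 4,600.

**Upload.** The ladder sends each server at most $c^2$ base queries and $c$ masks. Its proof uses only perfect correctness and privacy of the base protocol. One can therefore substitute a protocol with short queries, such as that of Dvir and Gopi [8], at $c$ times that protocol's download.

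**Limits of the protocols.** Theorems 1 and 2 rely on a server being able to translate a guess for the fake index into a guess for the real one. They do not cover biased priors, correlated queries, or servers that value an arbitrary predicate of the index. They also do not cover servers that trust each other completely.

**Limits of the attacks.** Theorems 3 and 4 show that a leaking equilibrium exists. They do not show that it is unique or efficiently computable. Their contracts use a broker and settle payments after the guesses, and the buyer is indifferent about its report. We do not bound the payments in Theorem 4.

## 6. Related work

**Deterrence through evidence.** The closest work is [10], from which we take the problem, companion queries and blind collusion. Gong, Kate, Maji and Nguyen [11] extend penalty-based deterrence to verifiable secret sharing. Secret sharing with snitching [9, 4] forces colluders to obtain evidence, assuming that certain computations cannot be distributed. Lin et al. [18] determine the penalty needed when one leak exposes many rounds.

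Kelkar et al. [15] show that whistleblowing cannot give unconditional security against colluders with their own contracts, and they give a protocol that tolerates bounded collusion deposits. Our protocols tolerate unbounded deposits, under the different assumptions of Section 2.2. We know of no earlier bounds on the download needed for PIR queries alone to deter rival servers.

**Rational and deniable reconstruction.** A preference for learning a secret alone is central to rational secret sharing [13] and non-cooperative computation [22]. Kol and Naor [16] use shares that are lists of geometrically distributed length to make reconstruction an equilibrium. The ladder uses such lists to prevent it. Deniable secret sharing [5] studies fake shares, without a retrieval task.

**Private information in contracts.** The accounting in Theorem 1 follows Myerson and Satterthwaite [19]. Ortner and Chassang [20] hinder corruption by deliberately creating asymmetric information, through random incentives. Scoring a report against a correlated one is due to Crémer and McLean [7]. Rahman [21] develops the duality between payments and undetectable deviations.

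**Communication bounds.** Retrieval from additive shares of an index is the generalized addressing problem of Babai, Gál, Kimmel and Lokam [3], who prove an $\Omega(\sqrt N)$ lower bound for two players. Katz and Trevisan [14] use related counting for locally decodable codes. Our lower bounds assume no form for the queries, and they must handle forgeries that change what the seller knows. This is why Lemma 1 chooses its sets online. That choice resembles the density-restoring arguments of [12].

For one-bit entries, Ambainis and Lokam [2] solve generalized addressing over $\mathbb F_2^n$ with $O(N^{0.73})$ bits. Their protocol can replace Lemma 4 in Theorem 2, at that higher download.

## 7. Concluding remarks and future directions

For two rival servers and a uniform index, download can take the place of penalties. For fixed $R$, holding the advantage to $1/N$ costs $O(\log N)$ entries if the servers bargain after the queries arrive. It costs $\Omega(\sqrt N)$ entries if they bargain before.

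**Future directions.** A factor of $\log B$ remains open for spot contracts, as does the cost of zero advantage for one-bit entries. It would also be useful to know whether a large server pool, as in [10], can make standing contracts too costly to arrange.

## Appendix A. Answering additive shares

**Lemma 4.** *Let $d\ge1$ be an integer and let $b\ge(4d)^{2nd}$. Servers holding $(D,u)$ and $(D,v)$ can each send at most $2e^{n/d}\sqrt N\,b$ bits so that a user who knows $u,v\in\mathbb F_2^n$ recovers $D_{u+v}$.*

We store entries as Taylor coefficients, as in multiplicity codes [17], and answer with derivatives, as in [23]. The work is split between the servers by degree, as in [3]. Geometric weights on the variables give the exponent $1/2$.

*Proof.* **Weights.** Let $q=2^{1/d}$, $m=nd$ and $h=4nd^3$. Work over $\mathbb F_2$ with $m$ variables $z_{i,j}$, for $i\in[n]$ and $0\le j<d$. Give $z_{i,j}$ weight $q^j$, and let $|\kappa|$ be the weight of the monomial $z^\kappa$. Degree means weighted degree.

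Write $[f]_s$ for the part of $f$ of weight at most $s$, and $\Lambda(s)$ for the number of monomials of weight at most $s$. For $u\in\mathbb F_2^n$, let $T_u$ substitute $z_{i,j}+u_i$ for each $z_{i,j}$. Then $T_uT_v=T_{u+v}$.

Assume first that entries have $\Lambda(h)$ bits, and view each entry as a polynomial of degree at most $h$.

**Encoding.** We claim that some polynomial $f$ of degree at most $qh+n$ satisfies $[T_af]_h=D_a$ for every $a$. Define
$$w_{i,j}=z_{i,j}+z_{i,j+1}\quad(j<d-1),\qquad w_{i,d-1}=z_{i,d-1}+z_{i,0}^2 .$$
Every $T_u$ fixes every $w_{i,j}$. Also, $w_{i,j}$ is $z_{i,j}$ plus a monomial of $q$ times its weight.

Let $\chi_a=\prod_i(1+a_i+z_{i,0})$. Its constant term is 1 if $a=0$, and 0 otherwise. For a tuple $Q=(Q_a)$ of polynomials of degree at most $h$, put $f_Q=\sum_a\chi_aQ_a(w)$. This has degree at most $qh+n$, and
$$T_af_Q=\sum_{a'}\chi_{a+a'}\,Q_{a'}(w).$$

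Suppose $Q\ne0$. Let $s\le h$ be the least weight of a monomial in any component, and let $Q_a$ contain such a monomial. The weight-$s$ part of $T_af_Q$ equals that of $Q_a$, so it is nonzero. The linear map $Q\mapsto([T_af_Q]_h)_a$ is therefore injective. It maps a finite-dimensional space to itself, so it is bijective. This proves the claim, and both servers use the resulting $f$.

**Answers.** Let $\partial_\kappa$ be the Hasse derivatives, defined by $f(z+z')=\sum_\kappa(z')^\kappa\,\partial_\kappa f(z)$. They commute with translations. Each $\partial_\kappa$ either kills a monomial or lowers its weight by exactly $|\kappa|$. We have $T_u=\sum_\kappa u^\kappa\partial_\kappa$, where $u^\kappa=\prod_{i,j}u_i^{\kappa_{i,j}}$.

Put $r=((q-1)h+n)/2$. Split $T_u=L_u+H_u$, where $L_u$ contains the terms with $|\kappa|\le r$. Server 1 sends $H_uf$, and server 2 sends $[T_vf]_{h+r}$. Both polynomials have degree at most $h+r$.

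Since $L_u$ lowers weights by at most $r$, the user can compute
$$D_{u+v}=[T_uT_vf]_h=\bigl[T_v(H_uf)\bigr]_h+\bigl[L_u[T_vf]_{h+r}\bigr]_h .$$

**Length.** Place a unit cube at each exponent vector of weight at most $s$. These cubes cover the real simplex of weight at most $s$. They lie inside the simplex of weight at most $s+2m$, because each variable has weight below 2. Comparing volumes gives
$$\frac{\Lambda(h+r)}{\Lambda(h)}\le\left(1+\frac{r+2m}h\right)^m\le\exp\left(\frac{m(q-1)}2+\frac{5m^2}{2h}\right).$$
From $e^x-1\le x+x^2$ on $[0,1]$ we get $d(q-1)\le\ln2+1/(2d)$. The ratio is thus at most
$$\sqrt N\exp\left(\frac n{4d}+\frac{5n}{8d}\right)\le e^{n/d}\sqrt N .$$

Finally, all weights are at least 1, so
$$\Lambda(h)\le\binom{h+m}m\le\bigl(e(4d^2+1)\bigr)^{nd}\le(4d)^{2nd}\le b .$$
Split each $b$-bit entry into pieces of $\Lambda(h)$ bits, pad the last piece, and use the same queries for all pieces. Padding costs at most a factor of 2. ∎
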